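\documentclass[oneside,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\mo}{\mathfrak{o}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\gn}{\mathcal{G}_n}
\newcommand{\gm}{\mathcal{G}_m}

\begin{document}

\title{On the nonexistence of universally consistent\\ vertex nomination schemes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Given two networks and a distinguished vertex of the first, a vertex nomination scheme ranks the vertices of the second, aiming to place the counterpart of that vertex near the top. Lyzinski, Levin and Priebe proved that every scheme performs arbitrarily poorly on some distribution, and hence that no nomination rule is universally consistent. In this paper, we obtain both statements from one short computation. We fix the graph shown to the scheme and vary only the hidden labels, so that every scheme reduces to a single list. The computation gives the error of the scheme and the Bayes error exactly, at all levels at once, and needs no description of the Bayes optimal scheme. It also shows that universal consistency fails however fast the number of nominated vertices grows, provided at least one vertex is left out.
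\end{abstract}

\section{Introduction}
\label{sec:intro}

Many inference problems on networks are search problems: one knows an entity in one network and wishes to locate it in another. In vertex nomination (VN), the answer takes the form of a ranked list of candidates. Consistency of VN procedures was first studied in stochastic block models \cite{FLPCP,LLFP}. Lyzinski, Levin and Priebe \cite{LLP} then defined Bayes error and consistency for general pairs of random graphs, on the pattern of classification theory \cite{DGL}. Classification admits universally consistent rules \cite{Stone}. The main result of \cite{LLP}, given there as Theorem~27 and Corollary~28, is that vertex nomination does not.

We give a simpler proof of this result. Show the scheme a graph with no symmetries, read the last name on its list, and let that vertex be the one it was looking for. The scheme now has error $1$, and the same list read backwards has error $0$. This already proves Theorem~27 of \cite{LLP}. Their Corollary~28 also prescribes the limiting Bayes error $\epsilon$. For that, with probability $\epsilon$ we hide the target at a uniformly random vertex instead, where all lists do equally well.

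After discussing earlier work and fixing notation, we recall the VN framework in Section~\ref{sec:VN} and its Bayes error in Section~\ref{sec:bayes}. Section~\ref{sec:consis} states the main theorem and deduces the two results of \cite{LLP}, and Section~\ref{sec:disc} is a brief discussion. The proof of the main theorem, in Appendix~\ref{app:main}, uses only the definitions.

\subsection{Connections to earlier work}
\label{sec:earlier}

The closest argument, and the simplest one we know of in the literature, is the original \cite[Appendix~A.2]{LLP}. It splits the $m!$ labelings of an asymmetric graph into $m$ sets, according to the rank that the given scheme assigns to the target. It weights these sets by the increments of a sequence $(\epsilon_i)$ and compares the scheme with its reversal. The asymptotic statement is then drawn from a triangular array $(\epsilon_{m,i})$. Written out in full, this route needs three further steps. The $m$ sets must be shown to be nonempty. The weights must be perturbed, since they give error equal to $1-\epsilon_k$ where a strict inequality is claimed. Finally, reversal bounds the Bayes error only from above, so the equality in Corollary~28 needs a suitable choice of array and a matching lower bound.

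Our proof has no partition, no weight sequence and none of these three steps, because one formula gives the error of every scheme. The use of a single asymmetric graph and of the reversed scheme is due to \cite{LLP}. In our examples the rank of the target has the law that their construction would give for $\epsilon_i=\delta i/m$, including the endpoint $\delta=0$ that their hypotheses exclude. Making all procedures tie by choosing the truth uniformly is the usual no-free-lunch device; see \cite[Chapter~7]{DGL} and \cite{Wolpert}.

A second obstruction appears in \cite[Example~31]{LLP}, which compares two block models. It concerns the single level $n/2$ and relies on the recoverability of the blocks. Agterberg et al.\ \cite{APLWPL} extend the framework to several vertices of interest and show that infinitely many maximal consistency classes are needed to cover all models. Levin, Priebe and Lyzinski \cite{LPL} extend it to networks with features.

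\subsection{Notation and background}
\label{sec:notation}

We write $[m]=\{1,\dots,m\}$. Graphs are finite, simple, undirected and labeled. If $\sigma$ is a bijection defined on the vertices of $g$, then $\sigma(g)$ is the relabeled graph. A \emph{list} of a set $W$ is a total ordering $T$ of $W$. Its $j$-th entry is $T[j]$, and the position of $w$ in it is $\rank_T(w)$.

A graph is \emph{asymmetric} if the identity is its only automorphism. Such graphs exist on $m$ vertices for all $m\ge6$ \cite{ER}. For example, attach paths of lengths $0$, $1$ and $m-4$ to the corners of a triangle. An automorphism preserves the only triangle, fixes its corners because the three lengths differ, and therefore fixes every vertex.

\section{Vertex Nomination}
\label{sec:VN}

All definitions in this paper follow \cite{LLP}. Fix vertex sets $V_1$ and $V_2$ of sizes $n$ and $m$, and let $\gn$ and $\gm$ be the sets of graphs on them. The \emph{core} is $C=V_1\cap V_2$, its size is $c$, and the \emph{vertex of interest} is an element $v^*\in C$.

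\begin{definition}[Nominatable distribution]
The law of a random pair $(G_1,G_2)\in\gn\times\gm$ is \emph{nominatable} if the subgraphs that $G_1$ and $G_2$ induce on $V_1\setminus C$ and $V_2\setminus C$ are independent.
\end{definition}

\noindent In \cite{LLP} the law carries a parameter $\theta$, which here may be taken to be its vector of probabilities. Any law under which $G_1$ is constant is nominatable.

The labels of the second graph are hidden from the user. To model this, fix a set $W$ of $m$ names disjoint from $V_1\cup V_2$, and call any bijection $\mo:V_2\to W$ an \emph{obfuscating function}. The user sees $g_1$, $v^*$ and the graph $\mo(g_2)$, but not $\mo$.

\begin{definition}[VN scheme]
\label{def:scheme}
A \emph{VN scheme} $\Phi$ assigns a list $\Phi(g_1,h,v)$ of $W$ to each $g_1\in\gn$, graph $h$ on $W$ and $v\in V_1$, subject to \emph{label-independence}: for all $g_1$, $v$, $g_2\in\gm$ and every orbit $I$ of the automorphism group of $g_2$, the set
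\begin{equation}
\label{eq:axiom}
\big\{\rank_{\Phi(g_1,\mo(g_2),v)}(\mo(u)) : u\in I\big\}
\end{equation}
is the same for all obfuscating functions $\mo$.
\end{definition}

\noindent The orbits of an asymmetric graph are single vertices. So for asymmetric $g_2$ and any obfuscating functions $\mo$ and $\sigma$, the definition gives
\begin{equation}
\label{eq:asym}
\rank_{\Phi(g_1,\mo(g_2),v^*)}(\mo(v^*))=\rank_{\Phi(g_1,\sigma(g_2),v^*)}(\sigma(v^*)).
\end{equation}

\section{Bayes error in Vertex Nomination}
\label{sec:bayes}

A user who can inspect $k$ candidates fails when the target lies further down the list.

\begin{definition}[Level-$k$ error and Bayes error]
Given a nominatable distribution, an obfuscating function $\mo$ and $k\in[m-1]$, put
\[
L_k(\Phi,v^*)=\p\big[\rank_{\Phi(G_1,\mo(G_2),v^*)}(\mo(v^*))>k\big],
\qquad
L_k^*(v^*)=\min_{\Psi}L_k(\Psi,v^*),
\]
where the minimum runs over all VN schemes.
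\end{definition}

When the graphs are asymmetric, \cite[Theorem~20]{LLP} identifies a scheme that attains the minimum at every level. Nothing below depends on that theorem. We include it because it is the other principal result of \cite{LLP} and also follows quickly from \eqref{eq:asym}.

Choose a representative of each isomorphism class of graphs on $W$, and suppose that $G_2$ is almost surely asymmetric. Let $H$ be the representative isomorphic to $G_2$, and let $U$ be the image of $v^*$ under the unique isomorphism $G_2\to H$. For each $g_1$ and representative $h$, let $\Phi^*(g_1,h,\cdot)$ list the elements $w\in W$ in nonincreasing order of
\[
p_{g_1,h}(w)=\p[G_1=g_1,\ H=h,\ U=w].
\]
This is the order of posterior probability whenever $(g_1,h)$ has positive probability. Carry the list to each other graph in the class of $h$ along a fixed isomorphism.

\begin{theorem}[{\cite[Theorem~20]{LLP}}]
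\label{thm:bayes}
For any choice of representatives and of tie-breaking, $\Phi^*$ is a VN scheme, and $L_k(\Phi^*,v^*)=L_k^*(v^*)$ for all $k\in[m-1]$ and all $\mo$.
\end{theorem}

\noindent The proof, which is the usual posterior argument, is in Appendix~\ref{app:bayes}.

\section{VN consistency}
\label{sec:consis}

Consistency concerns a sequence of problems indexed by $n$, with $m=m(n)\to\infty$. The sequence has \emph{nested cores} if the sets $V_1$, $V_2$ and $C$ eventually increase with $n$ under inclusion. This is a condition on the vertex sets alone. It forces $m$ to be eventually nondecreasing, and for any such $m$ it is met by $V_1=[n]$ and $V_2=[m]$. Whenever $n$ varies, we fix any nested vertex sets and a vertex $v^*$ lying in all the cores.

\begin{definition}[Consistency]
A \emph{VN rule} is a sequence $(\Phi_{n,m})$ of VN schemes. It is \emph{level-$(k_n)$ consistent} for a sequence of nominatable distributions with nested cores if
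\[
L_{k_n}(\Phi_{n,m},v^*)-L^*_{k_n}(v^*)\to0
\]
for every choice of obfuscating functions. It is \emph{universally} level-$(k_n)$ consistent if this holds for all such sequences.
\end{definition}

Our main theorem computes both terms of this difference for one family of distributions. It is proved in Appendix~\ref{app:main}.

\begin{theorem}
\label{thm:main}
Suppose that there is an asymmetric graph on $m$ vertices. For every VN scheme $\Phi$, every $v^*\in C$ and every $\delta\in[0,1]$, there is a nominatable distribution such that
\[
L_k^*(v^*)=\delta\Big(1-\frac km\Big)
\qquad\text{and}\qquad
L_k(\Phi,v^*)=1-\frac{\delta k}{m}
\]
for all $k\in[m-1]$ and all obfuscating functions.
\end{theorem}

Setting $\delta=0$ gives $L_k^*(v^*)=0$ and $L_k(\Phi,v^*)=1$. This proves the two outer inequalities in the next statement, and the two inner ones merely restate its hypothesis.

\begin{corollary}[{\cite[Theorem~27]{LLP}}]
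\label{cor:finite}
Suppose that there is an asymmetric graph on $m$ vertices. Let $\Phi$ be a VN scheme, $\mo$ an obfuscating function and $v^*\in C$, and let $\epsilon_i\in(0,i/m)$ for $i\in[m]$. Then some nominatable distribution satisfies
\[
L_k^*(v^*)\le\epsilon_{m-k}<1-\frac km<1-\epsilon_k<L_k(\Phi,v^*)
\qquad\text{for all }k\in[m-1].
\]
\end{corollary}

\noindent This covers the range $k\in[c-1]$ of \cite{LLP} for every core size $c\ge1$. Their assumptions that $(\epsilon_i)$ increases and that $\gn$ contains an asymmetric graph are not needed.

Now let $1\le k_n=o(m)$. For all large $n$ we have $m\ge6$ and $k_n<m$, so Theorem~\ref{thm:main} applies with $\delta=\epsilon$. For the finitely many other $n$, use any point mass. Letting $n\to\infty$ in the two formulas proves the following.

\begin{corollary}[{\cite[Corollary~28]{LLP}}]
\label{cor:univ}
For every $\epsilon\in(0,1)$, every VN rule $(\Phi_{n,m})$ and all positive integers $k_n=o(m)$, there is a sequence of nominatable distributions with nested cores such that
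\[
\lim_{n\to\infty}L^*_{k_n}(v^*)=\epsilon<1=\lim_{n\to\infty}L_{k_n}(\Phi_{n,m},v^*).
\]
\end{corollary}

\noindent With $\delta=0$ the two errors differ by exactly $1$ at every level. Hence no VN rule is universally level-$(k_n)$ consistent for any sequence $k_n\in[m-1]$, whether or not $k_n=o(m)$.

\begin{remark}
For $\delta=0$ our distribution is a point mass, but Corollary~\ref{cor:finite} does not depend on this degeneracy. Flip the status of each vertex pair in each graph independently with probability $\eta\in(0,1)$. The two graphs are then independent, with independent edges and full support. They are unchanged with probability at least $1-\gamma$, where $\gamma=\eta\binom n2+\eta\binom m2$. Thus $L_k^*(v^*)\le\gamma$ and $L_k(\Phi,v^*)\ge1-\gamma$, which suffices once $\gamma<\min_i\epsilon_i$.
\end{remark}

\subsection{Global consistency}

A family of sequences of distributions is \emph{globally consistent} at level $(k_n)$ if one rule is consistent for all its members. One may ask how many such families are needed to cover every sequence. Under a growth condition on $(k_n)$, \cite[Theorem~15]{APLWPL} shows that a partition into maximal consistency classes has infinitely many parts. For a single vertex of interest, our argument shows that even countably many families do not suffice; see Appendix~\ref{app:countable}.

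\begin{proposition}
\label{prop:countable}
Let $(\Phi^j_{n,m})$, $j=1,2,\dots$, be VN rules, and let $1\le k_n=o(m)$. There is one sequence of nominatable distributions with nested cores such that, for each $j$, we have $L^*_{k_n}(v^*)=0$ and $L_{k_n}(\Phi^j_{n,m},v^*)=1$ for all large $n$.
\end{proposition}

\section{Discussion}
\label{sec:disc}

In classification, a growing training sample reveals how labels depend on observations. In the examples above, the observed pair of graphs is the same up to relabeling wherever the target is placed. The location of the target is recorded only in the distribution, which a Bayes optimal scheme may use and a universal rule may not. The failure of universal consistency therefore requires no complicated dependence among edges, and indeed no randomness. A consistency theorem must restrict how the correspondence between the vertex sets is reflected in the graphs, as the correlated models and block models in \cite{LLP} do.

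\appendix
\section{Proofs of main results}

\subsection{Proof of Theorem \ref{thm:main}}
\label{app:main}

\begin{proof}
Fix any $g_1\in\gn$ and an asymmetric graph $h$ on $W$, and let $w$ be the last entry of $\Phi(g_1,h,v^*)$. Let $\sigma:V_2\to W$ be a uniformly random bijection with probability $\delta$, and otherwise a fixed bijection with $\sigma(v^*)=w$. Put
\[
(G_1,G_2)=\big(g_1,\sigma^{-1}(h)\big).
\]
This law is nominatable, since $G_1$ is constant.

As $G_2$ is asymmetric and $\sigma(G_2)=h$, Equation~\eqref{eq:asym} shows that for every scheme $\Psi$, every $\mo$ and every $k\in[m-1]$,
\begin{equation}
\label{eq:all}
\begin{aligned}
L_k(\Psi,v^*)&=\p\big[\rank_{\Psi(g_1,h,v^*)}(\sigma(v^*))>k\big]\\
&=\delta\Big(1-\frac km\Big)+(1-\delta)\,\mathbf 1\big\{\rank_{\Psi(g_1,h,v^*)}(w)>k\big\}.
\end{aligned}
\end{equation}
The second equality holds because the list $\Psi(g_1,h,v^*)$ is not random, so a uniform element of $W$ has a uniform position in it.

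For $\Psi=\Phi$ the indicator is $1$, which gives $L_k(\Phi,v^*)=1-\delta k/m$. Reversing every list of $\Phi$ yields another scheme, since it applies the fixed map $r\mapsto m+1-r$ to each set \eqref{eq:axiom}. That scheme ranks $w$ first, so its indicator is $0$. The minimum of \eqref{eq:all} over $\Psi$ is therefore $\delta(1-k/m)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:bayes}}
\label{app:bayes}

\begin{proof}
Let $g_2$ have representative $h$, and let $\tau:h\to\mo(g_2)$ be the isomorphism used to carry the list over (the identity if $\mo(g_2)=h$). The rank of $\mo(u)$ in the carried list is the rank of $\tau^{-1}\mo(u)$ in the list at $h$. Any two isomorphisms $g_2\to h$ differ by an automorphism of $g_2$, so the image of an orbit under $\tau^{-1}\mo$ does not depend on $\mo$. Hence $\Phi^*$ is a scheme.

For any scheme $\Psi$, apply \eqref{eq:asym} with $\sigma$ the isomorphism $G_2\to H$ to get
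\[
1-L_k(\Psi,v^*)=\sum_{g_1,h}\ \sum_{j=1}^k p_{g_1,h}\big(\Psi(g_1,h,v^*)[j]\big),
\]
where $h$ runs over the representatives. Each inner sum is at most the sum of the $k$ largest values of $p_{g_1,h}$, with equality for $\Psi=\Phi^*$.
\end{proof}

\section{Proof of Proposition \ref{prop:countable}}
\label{app:countable}

\begin{proof}
It suffices to treat those $n$ with $m\ge6$ and $k_n<m$. Fix $g_1$ and an asymmetric $h$ on $W$. The first $k_n$ entries of the lists $\Phi^j_{n,m}(g_1,h,v^*)$ with $j<m/k_n$ number fewer than $m$ in all, so they omit some $w\in W$. Use this $w$ and $\delta=0$ in the construction of Appendix~\ref{app:main}. Equation~\eqref{eq:all} holds for any $w$, and gives $L_{k_n}(\Phi^j_{n,m},v^*)=1$ whenever $j<m/k_n$. Each fixed $j$ satisfies this for all large $n$.

Let $r$ be the position of $w$ in $\Phi^1_{n,m}(g_1,h,v^*)$. Exchanging positions $1$ and $r$ in every list of $\Phi^1_{n,m}$ applies a fixed permutation to each set \eqref{eq:axiom}, and so yields a scheme. By \eqref{eq:all} its error is $0$.
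\end{proof}

\end{document}
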